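\documentclass{IEEEtran}

\usepackage[nospace]{cite}
\usepackage{mathtools, amssymb}
    \def\A{\mathsf A}
    \def\C{\mathsf C}
    \def\G{\mathsf G}
    \def\T{\mathsf T}
    \def\le{\leqslant}
    \def\ge{\geqslant}
    \def\PP{\mathbb P}
    \def\ZZ{\mathbb Z}

    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
    \newtheorem{fact}[theorem]{Fact}
    \newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Frequency Coding via Triangular Precoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \boldmath
    A pool of short DNA strands can store a message in the proportions of
    the $4^\ell$ strings of length $\ell$.  The reader sees these
    proportions only through random samples, $R$ per string on average, and
    the sequencer may substitute letters.  We consider the regime where $R$
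    grows as a fixed positive power of $4^\ell$ and the substitutions come
    from a quaternary symmetric channel with error probability below $3/4$.

    Su, Wang, and Guruswami recently gave two low-complexity schemes for
    this problem.  One stores about $\log_4 R$ bits per string when there
    is no sequencing noise.  The other handles a noise matrix $W$ and stores
    about $\log_4 R + 4^{-\ell} \log_2 \det W - \ell$ bits per string when
    this number is positive.  In this paper, we prove both results with one
    scheme and one short argument.  The ingredients are the Gram--Schmidt
    factorization of the channel, Tomlinson--Harashima precoding, a binary
    BCH code, and an elementary tail bound.  The argument also replaces the
    loss of $\ell$ bits per string by $O(\log \ell)$, and its error
    probability is at most $\exp(-\ell 4^\ell)$ with or without noise.
\end{abstract}

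\section{Introduction}

    DNA storage systems keep their data in a large, unordered pool of short
    strands \cite{ShH22}.  How the data should be arranged depends on how
    the number of strands compares with
    \[ n \coloneqq 4^\ell, \]
    the number of strings of the strand length $\ell$.  If strings are
    plentiful, every strand can begin with its own address.  If strings are
    scarce, which is the \emph{short-strand regime}, they have to be
    repeated, and the message is stored in the frequency vector
    \[
        F\colon \{\A, \C, \G, \T\}^\ell \to [0, 1],
        \qquad \sum_X F(X) = 1.
    \]

    The reader draws $N$ samples from $F$, so an average string is seen $R
    \coloneqq N/n$ times.  A count of size $R$ fluctuates by about $\sqrt
    R$.  This leaves room for about $\sqrt R$ levels, or $\log_4 R$ bits,
    per string.  Shomorony and Heckel \cite{ShH22} conjectured that this is
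    the right answer to first order.  Gerzon, Shomorony, and Weinberger
    \cite{GSW25} proved the converse, and achievability for $n < N < n^2$.
    Tamir, Weinberger, and Guill\'en i F\`abregas \cite{TWG25} proved
    achievability for the whole regime, with low complexity for $N < n^3$.
    Su, Wang, and Guruswami \cite[Theorem~1]{SWG26} then achieved $(1 -
    o(1)) \log_4 R$ bits per string with low complexity in the whole regime,
    with error probability exponentially small in $4^\ell$ at any fixed gap
    to capacity.  We reprove their theorem in the following form.

    \begin{theorem}[noiseless case]                     \label{thm:noiseless}
        Let $\ell \to \infty$ with $\ell / \log_4 N$ fixed in $(0, 1)$, and
        let the reads be noiseless.  A low-complexity scheme stores
        \[ \log_4 R - O(\log \ell) = (1 - o(1)) \log_4 R \]
        bits per string with error probability at most $\exp(-\ell 4^\ell)$.
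        For fixed $\varepsilon \in (0, 1)$ and large $\ell$, a
        low-complexity scheme stores $(1 - \varepsilon) \log_4 R$ bits per
        string with error probability at most $\exp(-R^{\varepsilon/2}
        4^\ell)$.
    \end{theorem}

    Now suppose that every letter is read through the quaternary symmetric
    channel
    \[
        V(y|x) \coloneqq \begin{cases*}
            1 - p & if $y = x$, \\
            p/3 & if $y \ne x$,
        \end{cases*}
    \]
    where $0 \le p < 3/4$.  The samples then follow $WF$, where $W \coloneqq
    V^{\otimes\ell}$.  The eigenvalues of $V$ are $1, \delta, \delta,
    \delta$ with $\delta \coloneqq 1 - 4p/3$, so
    \begin{equation}
        \log_2 \det W = \ell 4^{\ell-1} \log_2 \delta^3
        = 3 \ell n \log_{16} \delta.                             \label{det}
    \end{equation}
    Gerzon, Shomorony, and Weinberger \cite{GSW26} showed, without an
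    efficient scheme and for $n < N < n^{3/2}$, that the noise costs at most
    this log-determinant to first order.  Their result covers a wide class
    of channels.  The second theorem of Su et al.\ \cite[Theorem~2]{SWG26}
    gives a low-complexity scheme with $(1 - o(1)) r$ bits per string
    whenever $r \coloneqq \log_4 R + 3 \ell \log_{16} \delta - \ell$ is
    positive.  Our proof gives the same with $r + \ell$ in place of $r$.

    \begin{theorem}[noisy case]                             \label{thm:noisy}
        Fix $0 \le p < 3/4$ and let $\ell \to \infty$ with $\ell / \log_4 N$
        fixed in $(0, 1)$.  Suppose that
        \[ r^\star \coloneqq \log_4 R + 3 \ell \log_{16} \delta \]
        is positive.  A low-complexity scheme stores $r^\star - O(\log \ell)
        = (1 - o(1)) r^\star$ bits per string with error probability at most
        $\exp(-\ell 4^\ell)$.
    \end{theorem}

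    Since $r^\star = r + \ell$, Theorem~\ref{thm:noisy} implies the second
    theorem of \cite{SWG26}.  It also improves the error probability
    $\exp(-\Omega(2^\ell))$ obtained there.  We do not claim that $r^\star$
    is optimal when $p > 0$.

    Both theorems come from the same scheme.  The receiver applies a
    rotation that makes $W$ triangular.  The sender can then choose the
    frequencies one at a time so that the rotated coordinates, measured in
    units of a step $\Delta$, are integers whose last bits spell a codeword.
    The sampling noise is short in Euclidean norm, so it changes few of
    these integers, and the code repairs them.

    The tools are classical.  Cancelling known interference modulo a step
    size is due to Tomlinson \cite{Tom71} and to Harashima and Miyakawa
    \cite{HaM72}.  Pairing it with a triangular factorization is standard
    for vector channels \cite{GiC02,WFV04}.  Protecting integers by coding
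    their residues goes back to Leech and Sloane \cite{LeS71}, and Zhang and
    Wang \cite{ZhW24} did so with BCH codes for probability vectors in DNA
    storage.  The tail bound is the method of types \cite[Ch.~11]{CoT06}.
    What we add is the observation that these tools suffice here, once the
    sender controls the partial sums of $F$ and the receiver caps the
    counts.

    Section~\ref{sec:back} fixes the model and the code we use.
    Section~\ref{sec:earlier} recalls the schemes of \cite{SWG26} and says
    which of their ideas we keep.  Section~\ref{sec:scheme} contains the
    whole proof.  Section~\ref{sec:practice} comments on finite pools and
    running time.

\section{Background}                                         \label{sec:back}

\subsection{Mathematical Model}

    We use the model of \cite{SWG26}.  Number the strings $1, \dotsc, n$ in
    lexicographic order.  The sender maps a message to a probability vector
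    $F \in [0, 1]^n$.  (Remark~\ref{rem:pool} treats pools with finitely
    many strands.)  The receiver gets $N$ independent samples from
    \[ Q \coloneqq W F \]
    and has to recover the message.  The noiseless case is $p = 0$, where
    $W$ is the identity.  A scheme with $2^k$ messages stores $k/n$ bits per
    string.  Its error probability is the maximum over all messages.

    A scheme has \emph{low complexity} if, apart from counting the reads,
    its construction, encoder, and decoder take a number of arithmetic
    operations polynomial in $n$ and $\log N$.  The norm $\|\cdot\|$ is
    always Euclidean.

\subsection{BCH Codes}

    The only result we import is the textbook one on shortened binary BCH
    codes \cite[Ch.~9]{MaS77}, \cite{Mas69}.

    \begin{fact}                                             \label{fact:bch}
        Let $B \ge 1$ and $d \ge 0$ be integers, and let $m \coloneqq \lceil
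        \log_2 (B + 1) \rceil$.  There is a binary linear code of length $B$
        and dimension at least $B - md$ that corrects every pattern of at
        most $d$ bit errors.  It can be constructed, encoded, and decoded
        with $O(B^2)$ operations on $m$-bit field elements.
    \end{fact}

\section{The Earlier Schemes}                             \label{sec:earlier}

    This section is for comparison only; the proof does not depend on it.

    Without noise, Su et al.\ \cite{SWG26} let each frequency stand for a
    Reed--Solomon symbol, and add an outer code when the field is too small.
    One designated string takes the leftover mass.  To make the symbol
    errors independent, the receiver resamples its counts through a coupling
    with a Poisson point process.

    With noise, they diagonalize $W$ by the Hadamard transform and write on
    the Fourier coefficients.  To keep $F$ nonnegative, each coefficient is
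    confined to an interval of length $8^{-\ell}$ instead of $4^{-\ell}$,
    which is where $\ell$ bits per string are lost.  The noise is bounded
    using the same resampling and a concentration inequality for quadratic
    forms in sub-exponential variables \cite{GSS21}.  A random interleaver
    and a capacity-achieving code for the binary symmetric channel finish
    the job.

    We keep two ideas from the second scheme.  One is to spread a binary
    codeword over the coordinates, with fewer bits on the weaker ones.  The
    other is that a short noise vector has few large coordinates in any
    orthonormal basis.  The rest can be dropped.  A code that corrects
    worst-case errors needs neither independence nor an interleaver.  And a
    triangular form, unlike a diagonal one, can be reached without changing
    the sender's basis, so nonnegativity remains a condition on single
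    coordinates.

\section{Frequency Coding with or without Noise}           \label{sec:scheme}

    We prove a finite-length statement and read off both theorems at the
    end.  Put $\lambda \coloneqq \lceil \log_2 (N + 1) \rceil$.

    \begin{proposition}                                     \label{prop:main}
        Let $0 \le p < 3/4$, $\ell \ge 1$, $N \ge n$, and $\tau \ge
        \lambda$.  There is a deterministic low-complexity scheme that
        stores at least
        \begin{equation}
            (n - 1) \log_4 \frac R\tau + \log_2 \det W
            - n (\log_2 \lambda + 5)                            \label{bits}
        \end{equation}
        bits per pool with error probability at most $e^{-\tau n}$.
    \end{proposition}

    We may assume that \eqref{bits} is positive.

\subsection{Sender Side}

    Apply Gram--Schmidt to the columns of $V$, from last to first.  This
    gives $V = U_1 T_1$, where $U_1$ is orthogonal and $T_1$ is lower
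    triangular with positive diagonal.  Tensor powers preserve these
    properties, so
    \[
        W = U T, \qquad
        U \coloneqq U_1^{\otimes\ell}, \quad T \coloneqq T_1^{\otimes\ell}
    \]
    is a factorization of the same kind.  (For $p = 0$, both factors are the
    identity.)  The diagonal entries $t_1, \dotsc, t_n$ of $T$ satisfy
    \begin{equation}
        t_1 t_2 \dotsm t_n = \det W, \qquad 0 < t_j \le 1.      \label{diag}
    \end{equation}
    The upper bound holds because each column of $T$ has the same norm as
    the corresponding column of $W$, a probability vector.

    Define the step size $\Delta \coloneqq 8 \lambda \sqrt{\tau / (n N)}$.
    Coordinate $j < n$ will carry
    \[
        b_j \coloneqq \max \Bigl( 0, \Bigl\lfloor
            \log_2 \frac{t_j}{n \Delta} \Bigr\rfloor \Bigr)
        = \max \Bigl( 0, \Bigl\lfloor
            \log_2 \frac{t_j \sqrt{R / \tau}}{8 \lambda} \Bigr\rfloor \Bigr)
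    \]
    bits, and we set $b_n \coloneqq 0$.  Let $B \coloneqq \sum_j b_j$.  By
    \eqref{diag}, we have $b_j \le \log_4 R \le \lambda$ and $B \le n R =
    N$, and also
    \[
        B \ge (n - 1) \Bigl( \log_4 \frac R\tau - \log_2 \lambda - 4 \Bigr)
        + \log_2 \det W.
    \]
    Take the code of Fact~\ref{fact:bch} with length $B$ and $d \coloneqq
    \lfloor n / \lambda \rfloor$.  Since $m \le \lambda$, its dimension is
    at least $B - n$, which is at least \eqref{bits}.

    The sender encodes the message with this code and cuts the codeword into
    pieces of $b_1, \dotsc, b_n$ bits.  Read the $j$th piece as an integer
    $c_j \in [0, 2^{b_j})$.  The next lemma turns these integers into a
    frequency vector.

    \begin{lemma}                                         \label{lem:precode}
        With $O(n^2)$ operations, one can find a probability vector $F$
        whose entries are at most $2/n$ and such that
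        \begin{equation}
            (T F)(j) \in \Delta \cdot (c_j + 2^{b_j} \ZZ)
            \quad \text{whenever } b_j > 0.                   \label{target}
        \end{equation}
    \end{lemma}

    \begin{IEEEproof}
        We choose the partial sums of $F$.  Starting from $S_0 \coloneqq 0$,
        pick in turn
        \[
            S_j \in \Bigl( \frac{j - 1}n, \frac jn \Bigr]
            \quad \text{and put} \quad F(j) \coloneqq S_j - S_{j-1}.
        \]
        Every such choice gives $0 < F(j) < 2/n$.  If $b_j = 0$, pick $S_j =
        j/n$.  In particular $S_n = 1$, so $F$ is a probability vector.

        If $b_j > 0$, consider
        \[ (T F)(j) = \sum_{i<j} T_{ji} F(i) + t_j (S_j - S_{j-1}). \]
        Everything on the right except $S_j$ is already fixed.  As $S_j$
        runs through its interval, $(T F)(j)$ runs through a half-open
        interval of length $t_j / n \ge 2^{b_j} \Delta$.  That interval
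        contains a term of the arithmetic progression in \eqref{target}.
        Pick the $S_j$ that yields the largest such term.  Each step takes
        $O(n)$ operations.
    \end{IEEEproof}

    The sender writes this $F$.  The rows of $W$ sum to $1$, so the entries
    of $Q = W F$ are also at most $2/n$.

\subsection{Receiver Side}

    Let $E(j)$ be the fraction of reads equal to string $j$.  The receiver
    caps it at $2/n$, forming $\bar E(j) \coloneqq \min(E(j), 2/n)$, and
    computes
    \[
        U^\top \bar E = T F + Z,
        \qquad \text{where } Z \coloneqq U^\top (\bar E - Q).
    \]
    For each $j$ with $b_j > 0$, it rounds $(U^\top \bar E)(j) / \Delta$ to
    the nearest integer and reduces the result modulo $2^{b_j}$.  By
    \eqref{target}, this returns $c_j$ whenever $|Z(j)| < \Delta / 2$.  The
    receiver joins the pieces and runs the BCH decoder.

    The rotation takes $O(n^2)$ operations and $B \le n \lambda$.  So the
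    whole scheme takes $O(n^2 \lambda^2)$ operations once the reads are
    counted.

\subsection{Error Probability Analysis}

    One tail bound is all we need.

    \begin{lemma}                                            \label{lem:tail}
        Let $E$ be the empirical distribution of $N$ independent samples
        from a distribution $Q$ on $n$ points.  Suppose that $Q(j) \le
        \kappa$ for all $j$, and let $\bar E(j) \coloneqq \min(E(j),
        \kappa)$.  Then, for every $s > 0$,
        \[
            \PP \bigl\{ \|\bar E - Q\|^2 > 4 \kappa s \bigr\}
            \le (N + 1)^n e^{-N s}.
        \]
    \end{lemma}

    \begin{IEEEproof}
        For a distribution $P$, write
        \[
            h(P) \coloneqq \bigl\| \sqrt P - \sqrt Q \bigr\|^2
            = 2 - 2 \sum_j \sqrt{P(j) Q(j)}.
        \]
        Let $P$ be one of the at most $(N + 1)^n$ values that $E$ can take,
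        and let products run over the support of $P$.  We have $\PP\{E = P\}
        = K \prod_j Q(j)^{N P(j)}$ for a multinomial coefficient $K$.  The
        number $K \prod_j P(j)^{N P(j)}$ is a probability as well, so it is
        at most $1$.  Together with $x \le \exp(2 \sqrt x - 2)$, this gives
        \[
            \PP\{E = P\}
            \le \prod_j \Bigl( \frac{Q(j)}{P(j)} \Bigr)^{N P(j)}
            \le e^{-N h(P)}.
        \]
        By the union bound, $\PP\{h(E) > s\} \le (N + 1)^n e^{-N s}$.

        Both $\bar E(j)$ and $Q(j)$ are at most $\kappa$, and capping can
        only move $E(j)$ toward $Q(j)$.  Hence, entry by entry,
        \begin{align*}
            |\bar E - Q|
            &= \bigl( \sqrt{\bar E} + \sqrt Q \bigr)
               \bigl| \sqrt{\bar E} - \sqrt Q \bigr| \\
            &\le 2 \sqrt\kappa \, \bigl| \sqrt E - \sqrt Q \bigr|.
        \end{align*}
        Squaring and summing gives $\|\bar E - Q\|^2 \le 4 \kappa h(E)$.
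    \end{IEEEproof}

    Apply Lemma~\ref{lem:tail} with $\kappa = 2/n$ and $s = 2 \tau / R$.
    Since $U$ is orthogonal,
    \begin{equation}
        \|Z\|^2 = \|\bar E - Q\|^2 \le 16 \tau / N             \label{short}
    \end{equation}
    except with probability $(N + 1)^n e^{-2 \tau n} \le e^{-\tau n}$, where
    we used $\ln(N + 1) \le \lambda \le \tau$.  When \eqref{short} holds,
    the number of $j$ with $|Z(j)| \ge \Delta / 2$ is at most
    \[ \frac{16 \tau / N}{\Delta^2 / 4} = \frac n{\lambda^2}. \]
    Each such $j$ spoils at most $\lambda$ bits.  So at most $\lfloor n /
    \lambda \rfloor = d$ bits are wrong, and the BCH decoder returns the
    message.  This proves Proposition~\ref{prop:main}.

\subsection{Proof of the Two Theorems}

    When $\ell / \log_4 N$ is fixed in $(0, 1)$, both $\log_4 R$ and
    $r^\star$ are constant multiples of $\ell$, and $2 \ell < \lambda =
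    O(\ell)$.  By \eqref{det}, dividing \eqref{bits} by $n$ leaves at least
    \begin{equation}
        r^\star - \log_4 \tau - O(\log \ell)                    \label{rate}
    \end{equation}
    bits per string.  The choice $\tau = \lambda$ proves
    Theorem~\ref{thm:noisy}.  For $p = 0$ we have $r^\star = \log_4 R$, so
    the same choice proves the first part of Theorem~\ref{thm:noiseless}.
    For the second part, take $\tau = R^{\varepsilon/2}$.  For large $\ell$,
    this is at least $\lambda$ and \eqref{rate} is at least $(1 -
    \varepsilon) \log_4 R$.  \hfill\IEEEQED

\section{Remarks on Implementation}                      \label{sec:practice}

    Neither remark is needed for the theorems.

    \begin{remark}[finite pools]                             \label{rem:pool}
        Suppose that the pool has exactly $M \ge \sqrt{n N}$ strands, so
        that frequencies must be multiples of $1/M$.  This covers $M \propto
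        N$ for large $\ell$.  In Lemma~\ref{lem:precode}, round each $S_j$
        up to a multiple of $1/M$ before choosing the next one.  Rounding up
        is monotone and fixes $0$ and $1$, so $F$ is still a probability
        vector, with entries at most $2/n + 1/M \le 3/n$.  Each $(T F)(j)$
        misses its target by at most $t_j / M \le 1/M$.  These misses do not
        accumulate, as later steps use the rounded values.  If the receiver
        caps at $3/n$, then with probability at least $1 - e^{-\tau n}$ the
        misses and the noise together have norm at most
        \[ \sqrt n / M + \sqrt{24 \tau / N} < 8 \sqrt{\tau / N}. \]
        This is twice the norm allowed by \eqref{short}.  Doubling $\Delta$
        therefore restores Proposition~\ref{prop:main} at a cost of one bit
        per string.
    \end{remark}

    \begin{remark}[faster arithmetic]
        The two $O(n^2)$ steps can be done with $O(\ell n)$ operations.  The
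        receiver applies $U_1^\top$ to one letter position at a time.  The
        sender treats a block of $4^k$ strings with a common prefix as four
        sub-blocks, recursively and in order.  A finished sub-block with
        frequencies $F'$ returns $T_1^{\otimes(k-1)} F'$.  Its contribution
        to the later sub-blocks, and to the vector that the whole block
        returns, consists of scalar multiples of this vector.  The cost thus
        obeys $C(k) = 4 C(k - 1) + O(4^k)$.  The BCH code is a subcode of a
        generalized Reed--Solomon code of distance $2d + 1$, so fast
        decoders for the latter apply to it.
    \end{remark}

\section{Conclusion}

    One deterministic scheme proves both theorems of \cite{SWG26} and
    reduces the loss of $\ell$ bits per string in the noisy one to $O(\log
    \ell)$.  The proof of Proposition~\ref{prop:main} uses only that $W$ is
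    invertible and doubly stochastic.  It therefore holds for every such
    matrix, with $|{\det W}|$ in place of $\det W$ and $O(n^3)$ further
    operations to factor $W$.  We have not addressed the converse for $p >
    0$, or the best rate when $r^\star \le 0$.

\end{document}
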